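# A BROWNIAN CONVERGENCE LAW IN DIMENSION FOUR AND LOWER BOUNDS FOR THE ALTERNATE STEP GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

For two-dimensional symmetric positive definite linear systems, the alternate step (AS) gradient method is two-step Q-superlinearly convergent from almost every starting point. In this article, we study how far this result extends. If the matrix has four distinct eigenvalues and the starting point has any probability density, we construct a three-dimensional Brownian motion $B$ such that, almost surely,

$$\log\|g_k\|=-\gamma\int_0^k\|B_t\|\,dt+O(k^{3/2-\eta}).$$

Here $\eta>0$, and $\gamma$ is an explicit function of the eigenvalues. This gives the limit distribution of the iteration count and an almost-everywhere lower bound on $\|g_k\|$ with the best constant. The same law holds, with $B$ in $\mathbb R^{2m-1}$, for cyclic steepest descent with cycle length $m\ge2$ and $2m$ distinct eigenvalues.

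With more than $2m$ distinct eigenvalues, we prove that eventually $\|g_k\|\ge\exp(-Ck^2)$ for almost every starting point. Moreover, no orbit that retains all its eigencomponents is then Q-superlinear in any fixed number of steps. We also show that taking one Barzilai–Borwein step after every $m-1\ge2$ steepest descent steps gives R-order one almost everywhere, once there are at least three distinct eigenvalues.

*Keywords:* Linear system; Gradient method; Convergence rate; Lower bound; Invariance principle

*Mathematics Subject Classifications:* 65K05; 90C20; 60F17

## 1. INTRODUCTION

Consider the linear system

$$Ax=b,\tag{1.1}$$

where $A$ is symmetric positive definite (SPD), with distinct eigenvalues $\lambda_1<\dots<\lambda_n$. Multiplicities play no role below, and we call $n$ the dimension. With $g_k=Ax_k-b$, a gradient method takes the form $x_{k+1}=x_k-\alpha_kg_k$. The steepest descent (SD) stepsize and the Barzilai–Borwein (BB) stepsize [2] are

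$$\alpha_k^{\rm SD}=\frac{g_k^Tg_k}{g_k^TAg_k},\qquad \alpha_k^{\rm BB}=\alpha_{k-1}^{\rm SD}.\tag{1.2}$$

The AS method of Dai [3], also studied by Raydan and Svaiter [13], alternates between them. Dai placed it, as the case $m=2$, in two families. One is the cyclic steepest descent step (CSDS) method (see also [5]),

$$\alpha_{mk+i}=\alpha^{\rm SD}_{mk+1},\qquad 1\le i\le m.\tag{1.3}$$

The other takes a single BB step in each cycle:

$$\alpha_{mk+i}=\alpha^{\rm SD}_{mk+i}\quad(1\le i<m),\qquad \alpha_{mk+m}=\alpha^{\rm BB}_{mk+m}.\tag{1.4}$$

It is shown in [3] that both families converge R-linearly for every $n$. For $n=2$ and $m\ge2$, their R-orders are $\sqrt[m]{2m-1}$ and $\sqrt[m]{3}$, and the AS method is two-step Q-superlinear, for almost every starting point.

Dai and Fletcher [4] studied higher dimensions through a simplified model, which omits bounded terms from a logarithmic recurrence. For (1.3), the model suggests superlinear convergence if $n<2m$ and linear convergence otherwise. Gu [8] recently proved that the actual method converges doubly exponentially almost everywhere when $n<2m$. Li and Wang [12] gave exceptional linear orbits. The range $n\ge2m$ is listed as unclassified in [9]. For the BB method, superlinear convergence is known to fail on an open set of problems when $n\ge4$ [11].

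The first example in [3] applies the AS method to $A={\rm diag}(20,10,2,1)$, and so lies exactly in the critical dimension $n=2m$. In this article, we determine the leading term of $\log\|g_k\|$ in that dimension. It is the time integral of the norm of a Brownian motion, and it is generated by the bounded terms that the simplified model omits. We know of no earlier limit theorem of this kind for a deterministic gradient method. We also give lower bounds for (1.3) with $n>2m$ and for (1.4) with $m,n\ge3$. In particular, the condition $n<2m$ in [8] cannot be relaxed.

The article is organized as follows. Section 2 introduces logarithmic coordinates, and Section 3 proves the lower bounds above the critical dimension. Section 4 studies a Markov chain that runs the method backwards. The Brownian law is proved in Section 5, and the last section contains a discussion.

## 2. THE METHODS IN LOGARITHMIC COORDINATES

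Arithmetic is exact, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $A$ and $m$. In asymptotic statements about one orbit, $O(\cdot)$ may also depend on the orbit.

We call $x_1$ *regular* if every $g_k$ has a nonzero projection on every eigenspace. Following Akaike [1], we describe a gradient by the squared norms $p_1,\dots,p_n$ of these projections, up to a common factor. Thus $z=(\log p_i)$ belongs to $X=\mathbb R^n/\mathbb R(1,\dots,1)$, whose Lebesgue measure is denoted by vol. In calculations we take $\max p_i=1$.

A *block of length $r$* computes one SD stepsize and uses it $r$ times. It acts on $X$ by

$$(T_rz)_i=z_i+2r\log|\lambda_i-\beta|,\qquad \beta=\frac{\sum p_i\lambda_i}{\sum p_i}.$$

A cycle of (1.3) is one block of length $m$. A cycle of (1.4) consists of $m-2$ blocks of length one followed by a block of length two.

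The following fact is due to Gu [8, Lemma 5.1]. We recall its proof, which needs no relation between $n$ and $r$.

**LEMMA 2.1** *The Jacobian determinant of $T_r$ is $1-2r$. Each $z$ has exactly $n-1$ preimages. They are $(z_i-2r\log|\lambda_i-\beta|)_i$, where $\beta$ is a real root of*

$$\sum_i p_i(\lambda_i-\beta)^{1-2r}=0.\tag{2.1}$$

*There is one root in each interval $(\lambda_i,\lambda_{i+1})$.*

*Proof* The derivative is $I-2r\,ab^T$, where $a_i=1/(\lambda_i-\beta)$ and $b_i=p_i(\lambda_i-\beta)/\sum p_j$. It fixes $(1,\dots,1)$, and $b^Ta=1$. Equation (2.1) says that $\beta$ is the Rayleigh quotient of the proposed preimage. Its left side increases from $-\infty$ to $\infty$ between consecutive eigenvalues and has no other real zero. ∎

Preimages of null sets are therefore null, and almost every starting point is regular.

Define the *gap vector* $G(z)$ by $G_i=\max_jz_j-z_i$, and put $S(z)=\sum_iG_i$. We rank the indices by increasing $G_i$, breaking ties by index, and call the first one the *top*. Let $d(z)$ and $\bar d(z)$ be the second and third smallest gaps. Finally, define $\kappa(z)$ by

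$$\min_i|\lambda_i-\beta|=e^{-d(z)-\kappa(z)}.$$

**LEMMA 2.2** *Suppose that a block of length $r\le m$ takes $g$, with state $z$, to $g^+$. Then*

$$\log\|g\|^2-\log\|g^+\|^2=d(z)+O(1),\tag{2.2}$$

$$S(T_rz)=S(z)-(n-2r)d(z)+2r\kappa(z)+O(1),\tag{2.3}$$

$$d(T_rz)\le(2r-1)d(z)+C,\qquad \min\{\kappa(z),d(T_rz)\}\le C.\tag{2.4}$$

*Proof* Let $\lambda_l$ be nearest to $\beta$, and let $p_j=\max_{i\ne l}p_i$ with $j\ne l$. We claim that $p_j\asymp e^{-d}$. This is clear if $l$ is the top. Otherwise the top term of $\sum p_i(\lambda_i-\beta)=0$ has modulus at least $c$ and must be balanced by the others, so $d=O(1)$.

The new weights $p_i^+=p_i(\lambda_i-\beta)^{2r}$ satisfy $p_i^+\asymp p_i$ for $i\ne l$. Also $p_l|\lambda_l-\beta|\le Cp_j$. Hence $\max p_i^+\asymp p_j^+\asymp e^{-d}$, which gives (2.2) and (2.3).

If $d(T_rz)$ exceeds a large constant, then $p_i/p_j$ is small for all $i\ne j,l$. In that case both $|\sum p_i(\lambda_i-\lambda_l)|$ and $p_l|\lambda_l-\beta|$ are comparable to $p_j$. So $\kappa=O(1)$ and $p_l^+\asymp p_je^{-(2r-1)d}$. This proves (2.4). ∎

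We also need a thin-band estimate like that in [8]. For fixed coefficients $a_i$ with $a_j\ne0$, small $\epsilon$ and $R\ge1$,

$${\rm vol}\Big\{S\le R,\ \Big|\sum a_ip_i\Big|\le\epsilon p_j\Big\}\le C\epsilon R^{n-2}.\tag{2.5}$$

Indeed, every line in the $j$th coordinate direction meets this set in length $O(\epsilon)$. Taking $a_i=\lambda_i-\lambda_l$, with $j,l$ as in the last proof, gives for large $t$

$${\rm vol}\{S\le R,\ \kappa\ge t\}\le Ce^{-t}R^{n-2}.\tag{2.6}$$

## 3. CONVERGENCE ANALYSES: ABOVE THE CRITICAL DIMENSION

**THEOREM 3.1** *Consider either the method (1.3) with $m\ge2$ and $n>2m$, or the method (1.4) with $m,n\ge3$ and $(m,n)\ne(3,3)$.*

*(i) For every regular starting point and every integer $q\ge1$, $\limsup_k\|g_{k+q}\|/\|g_k\|>0$.*

*(ii) For almost every starting point, $\|g_k\|\ge\exp(-Ck^2)$ for all large $k$.*

*For the method (1.4) with $m=n=3$, statement (ii) holds with $k^3$ in place of $k^2$.*

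*Proof* Let $S_s,d_s,\kappa_s$ be the values after $s$ blocks. We claim that the change of $S$ over one cycle is at most

$$-\tfrac14\sum d_s+C\sum\max\{1,\kappa_s\},\tag{3.1}$$

where the sums run over the blocks of the cycle. For (1.3), this follows from (2.3).

For (1.4), let $D$ be the sum of $d_s$ over the blocks of length one, and let $d'$ be the value for the last block. The gap terms in (2.3) add up to $-(n-2)D+(4-n)d'$. By (2.4), $d'\le D/(m-2)+C$. The gap terms are thus at most $-D/2+C$, which gives (3.1). When $m=n=3$ they are at most $C$, so (3.1) holds without its first term.

(i) If $d_s\to\infty$, then $\kappa_s$ is bounded above by (2.4), and (3.1) contradicts $S\ge0$. So $d_s$ has a bounded subsequence. By (2.4) and (2.2), the next $q$ blocks after each such time reduce $\|g\|$ by a bounded factor only. Since always $\|g_{k+1}\|\le C\|g_k\|$, the same is true of the next $q$ iterations.

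(ii) By (2.6), the set $\{\kappa\ge ns+n\log(2+S)\}$ has volume $O(e^{-ns})$. Pulling it back through $s$ blocks multiplies its volume by at most $(n-1)^s$. The Borel–Cantelli lemma gives, almost everywhere,

$$\kappa_s\le ns+n\log(2+S_s)\quad\text{for large }s.$$

By (2.3), $S_{s+1}\le C(S_s+s)$. Hence by (3.1), a cycle starting at block $s$ increases $S$ by at most $Cs+C\log(2+S_s)$. Induction yields

$$S_s=O(s^2).\tag{3.2}$$

Thus eventually $\kappa_s\le(n+1)s$. Summing (3.1) gives $\sum_{r<s}d_r\le Cs^2$ for large $s$, and (2.2) gives (ii). When $m=n=3$, the summation gives $d_s\le S_s\le Cs^2$ instead. ∎

The proof of (3.2) does not use the first term of (3.1). So (3.2) also holds almost everywhere for (1.3) with $n=2m$.

## 4. THE BACKWARD CHAIN

In this section and the next, we consider (1.3) with $n=2m\ge4$. Put $N=n-1$, $T=T_m$, $\ell_{ij}=\log|\lambda_i-\lambda_j|$ and $h_j=\sum_{l\ne j}\ell_{jl}$. Define

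$$\Theta=\sum_{l}\ \sum_{i<j,\ i,j\ne l}(\ell_{il}-\ell_{jl})^2,\qquad \sigma^2=\Theta/n.\tag{4.1}$$

At most two eigenvalues are at the same distance from a given one, so $\Theta>0$. The *height* of a state with top $j$ is

$$V(z)=S(z)/n-h_j.$$

The *backward chain* $Y_0,Y_1,\dots$ moves from each point to a uniformly chosen preimage under $T$. By Lemma 2.1, the number of preimages equals the absolute Jacobian. Therefore $T$ preserves vol, and for $F\ge0$,

$$\int F(z,Tz,\dots,T^tz)\,dz=\int\mathbb E_yF(Y_t,\dots,Y_0)\,dy.\tag{4.2}$$

In particular, $T$ transports a density $f$ to $Pf(y)=\mathbb E_yf(Y_1)$.

We first describe one step. Let $u$ be a large integer, and put $J=u^2$ and $K=u^4$. Define

$$F_l(\beta)=\sum_{i\ne l}p_i(\lambda_i-\beta)^{-N},$$

and let $Z_u$ be the set where $|F_l(\lambda_l)|<e^{-u}$ for some $l$ other than the top. There is a constant $d_0\ge1$ such that $d<d_0$ on $Z_u$. By (2.5),

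$${\rm vol}(Z_u\cap\{V\le R\})\le Ce^{-u}R^{n-2}.\tag{4.3}$$

Let $M_l$ be the linear map that sets $G_l$ to zero and adds $G_l/N$ to every other coordinate. It preserves $\sum G_i$ and does not increase the $\ell^1$ norm. These maps invert the simplified recurrence of [4].

For a state with top $j$ and second index $i$, and for $l\ne i,j$, write

$$\theta_l=\ell_{jl}-\ell_{il},\qquad\psi_l(t)=\log|1\pm e^t|.$$

The minus sign is taken exactly when $\lambda_l$ lies between $\lambda_i$ and $\lambda_j$.

**LEMMA 4.1** *Let $z\notin Z_u$ have top $j$ and second index $i$. Its preimages can be labelled $z^l$, $l\ne j$, so that*

$$G(z^l)=M_lG(z)+O(u).\tag{4.4}$$

*If also $\bar d(z)\ge K$, the following hold with $d=d(z)$, up to errors $O(e^{-u})$:*

$$z^i_i-z^i_j=d/N,\tag{4.5}$$

$$V(z^l)-V(z)=h_j-N\ell_{jl}+\psi_l(N\theta_l-d)\qquad(l\ne i,j),\tag{4.6}$$

$$V(z^i)-V(z)=h_j-N\ell_{ji}+\sum_{l\ne i,j}\psi_l(\theta_l-d/N)\qquad(\text{if }d\ge e^{-u}).\tag{4.7}$$

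*Proof* Equation (2.1) reads $p_l(\beta-\lambda_l)^{-N}=F_l(\beta)$. Call $l$ *deep* if $G_l\ge2nu$. For such $l$, on the interval $|\beta-\lambda_l|\le e^{-2u}$ the right side has constant sign and modulus in $[e^{-u}/2,C]$. At the endpoints the left side has modulus at most $e^{-2u}$. So this interval contains exactly one root, which we label $l$. It replaces $z_l$ by $G_l/N+O(u)$ and changes the other coordinates by $O(1)$. This gives (4.4).

Consider any other root, with nearest eigenvalue $\lambda_l$. Then $|\beta-\lambda_l|\ge e^{-Cu}$: this follows from uniqueness if $l$ is deep, and from $|F_l(\beta)|\le C$ otherwise. Such a root moves $z$ by $O(u)$. We assign these roots in increasing order to the unused labels, for which $M_lG=G+O(u)$.

Now let $\bar d\ge K$, so that every $l\ne i,j$ is deep. If the preimage $z'$ belonging to $\beta$ has top $l$, direct substitution gives

$$V(z')-V(z)=h_j-h_l+\log p_l+\sum_{r\ne l}\log\frac{|\lambda_r-\beta|}{|\lambda_l-\beta|}.\tag{4.8}$$

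For $l\ne i,j$ we have $|\beta-\lambda_l|^N\le2e^{u-K}$, and (4.8) equals $h_j+\log|F_l(\lambda_l)|+O(e^{-u})$. The terms of $F_l$ other than $i,j$ are $O(e^{-K})$. This proves (4.6).

The root labelled $i$ is farther than $e^{-2u}$ from each $\lambda_l$ with $l\ne i,j$. Those terms of (2.1) are therefore $O(e^{2Nu-K})$, and

$$\beta=\frac{\lambda_i+\rho\lambda_j}{1+\rho},\qquad\rho=e^{-d/N}\big(1+O(e^{-K/2})\big).$$

This gives (4.5) with error $O(e^{-K/2})$, so the new top is $i$ when $d\ge e^{-u}$. Substitution in (4.8) gives (4.7). The error in $\rho$ is harmless because $|\lambda_l-\beta|>e^{-2u}$. ∎

The *$u$-chain* chooses a label $l$ uniformly among the indices other than the top. It moves to $z^l$ if $z\notin Z_u$, and to the state with gap vector $M_lG(z)$ otherwise. It agrees with the backward chain until the first visit to $Z_u$.

For the $u$-chain, write $V_s=V(Y_s)$ and $\xi_s=V_{s+1}-V_s$, so that $\xi_s=O(u)$. Let $\Gamma(z)=\mathbb E_z\xi_0$. The next lemma shows that after a delay of $J$ steps, the height has a drift of the kind studied by Lamperti [10].

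**LEMMA 4.2** *Let the $u$-chain start from any state of height $v\in[u^{100},e^{\sqrt u}]$. Then*

$$\mathbb E\xi_J=\frac{(N-1)\sigma^2}{2v}+O(v^{-5/4}),\tag{4.9}$$

$$\mathbb E\xi_J^2=\sigma^2+O(v^{-1/2}),\qquad\mathbb E|\Gamma(Y_J)|=O(u^5/v),\qquad \mathbb E\,d(Y_J)=\frac{nv}{N^2}+O(K),\tag{4.10}$$

$$\mathbb P(Y_J\in Z_u)\le Cu^{12}/v^2,\qquad c/v\le\mathbb P(d(Y_J)\le d_0)\le CK/v.\tag{4.11}$$

*Proof* Write $S=S(Y_0)=nv+O(1)$. The proof has three parts.

(I) Let $U$ be uniform on the boundary of the simplex $\{U\ge0,\sum U_i=S\}$. We show that for each $s\in[J/2,J]$ there is a coupling in which

$$\|G(Y_s)-U\|_1=O(u^3)\quad\text{with probability at least }1-S^{-3}.\tag{4.12}$$

Let $j_0$ be the top of $Y_0$. Let $j_{s+1}$ be the label used at time $s$, unless that label is $j_s$; in that case let $j_{s+1}$ be the top of $Y_s$. Given the past, $j_{s+1}$ is uniform among the indices other than $j_s$. By (4.4), the quantity $a_s=G_{j_s}(Y_s)$ satisfies $a_{s+1}\le a_s/N+Cu$, so it stays $O(u)$. It follows that

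$$G(Y_{s+1})=M_{j_{s+1}}G(Y_s)+O(u).$$

The map $M_l$ takes the facet $\{U_j=0\}$, $j\ne l$, bijectively onto the part of $\{U_l=0\}$ where $U_j$ is the smallest remaining coordinate. So the law of $U$ is stationary under a uniform choice of $l$ among the nonzero coordinates. The labels of this stationary process form a stationary random walk on the complete graph. Except with probability $e^{-cJ}$, they can be made to agree with $(j_s)$ after time $J/4$.

The first row of $M_n\cdots M_1$ has all entries at least $1/N$. This product therefore contracts vectors of sum zero by the factor $1-1/N$ in $\ell^1$. Except with probability $e^{-cJ}$, the word $1,\dots,n$ occurs at least $cJ$ times between times $J/4$ and $J/2$. The errors $O(u)$ add up to $O(uJ)$, and (4.12) follows.

On each facet, any two nonzero coordinates of $U$ have joint density $O(S^{-2})$. The probability that $U_j=0$ and that the next smallest coordinate is $U_i\in dy$ equals

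$$\frac{N-1}{nS}\Big(1-\frac{Ny}{S}\Big)_+^{N-2}dy.\tag{4.13}$$

The second smallest coordinate thus has mean $S/N^2$. Moreover,

$$\mathbb P(d(Y_s)\le K)=O(K/S),\qquad\mathbb P(\bar d(Y_s)\le K)=O(K^2/S^2),\tag{4.14}$$

and each index is the top of $Y_s$ with probability $1/n+O(K/S)$.

When $d\ge K$, the increments (4.6) and (4.7) equal $h_j-N\ell_{jl}+O(e^{-u})$. We have

$$\sum_{l\ne j}(h_j-N\ell_{jl})=0,\qquad\frac1{nN}\sum_j\sum_{l\ne j}(h_j-N\ell_{jl})^2=\sigma^2.$$

These facts prove (4.10) and the last upper bound in (4.11).

(II) We refine the distribution of small gaps. Fix $i\ne j$. Let $\mu_s(I)$ be the probability that $i,j$ are the first two indices of $Y_s$, in either order, and $(Y_s)_j-(Y_s)_i\in I$. For an interval $I\subset[-w,w]$ with $w\ge K$, (4.12) and (4.13) give

$$\mu_s(I)=\frac{N-1}{nS}|I|+O\Big(\frac KS+\frac{w|I|}{S^2}\Big).\tag{4.15}$$

Let $I^\pm$ be $I$ enlarged or shrunk by $1/S$ at each end. We claim that

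$$\frac{\mu_s(-NI^-)}N-\varepsilon\le\mu_{s+1}(I)\le\frac{\mu_s(-NI^+)}N+\varepsilon,\qquad\varepsilon=\frac{Cw(|I|+K)}{S^2}.\tag{4.16}$$

By (4.14) we may discard the event $\bar d(Y_s)<K$. If the label is the second index, which has probability $1/N$, the leading pair is kept. Its difference is multiplied by $-1/N$ up to an error $O(e^{-u})$, by (4.5) outside $Z_u$ and by definition on $Z_u$.

Any other label $l$ gives $d(Y_{s+1})=G_l/N+O(u)$. It contributes to $\mu_{s+1}(I)$ only if $G_l$ lies in one of two intervals of length $O(|I|+K)$ and $d(Y_s)\le Cw$. By (I), this has probability at most $\varepsilon$. So (4.16) holds.

For $I\subset[-K,K]$, apply (4.16) $\nu$ times, where $N^\nu\le S$, and then apply (4.15). The $r$th interval has length $N^r(|I|+O(1/S))$ and lies in $[-2N^rK,2N^rK]$. We obtain

$$\Big|\mu_J(I)-\frac{N-1}{nS}|I|\Big|\le C\Big(\frac K{N^\nu S}+\frac{N^\nu K|I|}{S^2}+\frac{K^2\log S}{S^2}\Big).$$

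The choices $N^\nu\asymp\sqrt S$ and $N^\nu\asymp S$ give, respectively,

$$\mu_J(I)=\frac{N-1}{nS}|I|+O(K^2S^{-3/2}),\qquad\mu_J(I)=O(K^3S^{-2})\ \text{ if }|I|\le2/S.\tag{4.17}$$

The first estimate proves the lower bound in (4.11).

(III) Discard the event that $\bar d(Y_J)<K$, or that $d(Y_J)$ is within $1/S$ of zero or of some $N\theta_l$. By (4.14) and (4.17), it has probability $O(K^3/S^2)$. Outside it, $|F_l(\lambda_l)|\ge c/S$ for every $l$ other than the top, so $Y_J\notin Z_u$. This completes (4.11).

On the remaining event, Lemma 4.1 gives $\Gamma(Y_J)=D_{ji}(d)/N+O(e^{-u})$, where

$$D_{ji}(d)=\sum_{l\ne i,j}\big[\psi_l(N\theta_l-d)+\psi_l(\theta_l-d/N)\big].$$

This function decays exponentially and has only logarithmic singularities. Set it to zero on the discarded intervals and for $d>K$; it then has total variation $O(\log S)$. Integration by parts and (4.17) yield

$$\mathbb E\xi_J=\frac{N-1}{nNS}\sum_{j\ne i}\int_0^\infty D_{ji}+O(K^3S^{-3/2}).$$

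Put $\Psi_l(t)=\int_{-\infty}^t\psi_l$. Since $\psi_l(t)-\psi_l(-t)=t$, we have $\Psi_l(t)+\Psi_l(-t)=t^2/2+2\Psi_l(0)$. Hence

$$\int_0^\infty(D_{ji}+D_{ij})=\sum_{l\ne i,j}\Big[\frac{nN}2\theta_l^2+2n\Psi_l(0)\Big].$$

Here $\Psi_l(0)=-\pi^2/6$ if $\lambda_l$ is the middle one of the three eigenvalues, and $\Psi_l(0)=\pi^2/12$ otherwise. These terms cancel within each triple of eigenvalues. The total is $nN\Theta/2$, and (4.9) follows. ∎

Let

$$\mathcal L\varphi(v)=\frac{\sigma^2}2\Big(\varphi''(v)+\frac{N-1}v\varphi'(v)\Big).$$

This is the generator of $\sigma\|B_t\|$ for a standard Brownian motion $B$ in $\mathbb R^N$. Under the assumptions of Lemma 4.2, Taylor's formula gives

$$\mathbb E[\varphi(V_{J+1})-\varphi(V_J)]=\mathcal L\varphi(v)+O(Mv^{-9/4}),\tag{4.18}$$

provided $|\varphi^{(i)}|\le Mv^{-i}$ on $[v-K,v+K]$ for $i=1,2,3$. Here the cross term $\mathbb E[(\varphi'(V_J)-\varphi'(v))\Gamma(Y_J)]$ is bounded by means of (4.10).

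By the Markov property, (4.18) can be summed over the times $s<\zeta$, for a bounded stopping time $\zeta$ before which $V_s$ stays in the permitted range. The left sides add up to $\mathbb E\varphi(V_{\zeta+J})-\mathbb E\varphi(V_J)$.

**LEMMA 4.3** *Let the $u$-chain start at height $v\in[2u^{100},e^{\sqrt u}/2]$, and let $J\le\Delta\le v^2/u^{10}$. With probability at least $1-e^{-u}$, for all $s\le\Delta$,*

$$|V_s-v|\le Cu^4\sqrt\Delta,\qquad\Big|\sum_{r<s}d(Y_r)-\frac{snv}{N^2}\Big|\le Cu^4\sqrt\Delta\,(v+\Delta).$$

*If $\Delta\ge u^4v$, we may also require that $d(Y_s)\le d_0$ for some $s\le\Delta$.*

*Proof* Stop when the height leaves $[v/2,2v]$. Let $X_s$ be $\xi_s$ or $d(Y_s)$, which are bounded by $L=Cu$ and $L=Cv$, respectively. The sum of the terms $X_{s+J}-\mathbb E[X_{s+J}\mid Y_0,\dots,Y_s]$ splits into $J+1$ martingales, according to $s$ modulo $J+1$. By Azuma's inequality, all its partial sums are $O(Lu^3\sqrt\Delta)$ except with probability $CJe^{-cu^2}$.

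Inserting the means from Lemma 4.2 gives both bounds and shows that the stopping does not occur. Finally, (4.11), applied at the multiples of $J$, bounds the additional failure probability by $\exp(-c\Delta/(Jv))$. ∎

We must also show that the unmodified chain is not trapped at small heights.

**LEMMA 4.4** *For large $H$ and every starting state, the backward chain reaches $\{V\ge H\}$ in expected time at most $\exp(\log^{16}H)$.*

*Proof* (I) For any constant $D$, every state has a backward path of bounded length ending in $\{d\ge D\}$. By symmetry, assume $\lambda_2-\lambda_1\le\lambda_n-\lambda_{n-1}$. Choosing the root in $(\lambda_1,\lambda_2)$ then increases every $z_i-z_n$, $i<n$, by at least $c$. If initially $d<D$, then $L$ such steps give $G_n\ge cL-D$.

Next choose the root in $(\lambda_{n-1},\lambda_n)$. All terms of $F_n$ have the same sign there, so $p_n(\lambda_n-\beta)^{-N}\ge c$. The new state has $d\ge G_n/N-C$, which exceeds $D$ for large $L$.

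(II) Start from a state with $d\ge d_0$ and large height $v$. Put $u=\lceil\log^2(2v)\rceil$ and $w=v/u^7$. We claim that, with probability at least $1/(3N)$, the chain reaches a state with $d\ge d_0$ and height at least $v+w/2$ within $v^2$ steps.

With probability $1/N$, the first label has the largest gap, which makes $d\ge cv$. Run the $u$-chain from there, and let $\zeta$ be the exit time of the height from $(v-w,v+w)$. Summing (4.18) for $\varphi(x)=(x-v)^2$ gives $\mathbb E\zeta=O(w^2)$. Summing it for $\varphi(x)=x$ shows that the exit is upwards with probability at least $1/2-o(1)$. In that case $V_{\zeta+J}\ge v+w/2$.

By (4.11), $\mathbb P(d(Y_{\zeta+J})\le d_0)=o(1)$. The probability of visiting $Z_u$ at one of the times $J,\dots,\zeta+J$ is $O(u^{12}w^2/v^2)=o(1)$.

For the first $J$ steps, note that always $d(Y_{s+1})\ge d(Y_s)/N-Cu$. So $d(Y_s)<d_0$ requires that none of the previous $\lfloor\frac12\log_Nv\rfloor$ labels had the largest gap. This happens for some $s<J$ with probability $O(Jv^{-c})$. Thus, with probability $1-o(1)$, the two chains agree up to time $\zeta+J$ and this time is less than $v^2$. The claim follows.

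Part (I) and $O(\log^{15}H)$ repetitions of (II) lead to height $H$ within $H^3$ steps, with probability at least $\exp(-C\log^{15}H)$. This holds from every state, which proves the lemma. ∎

## 5. CONVERGENCE ANALYSES: THE CRITICAL DIMENSION

With $\Theta$ as in (4.1), define

$$\gamma=\frac{\sqrt{\Theta/2}}{m(2m-1)^2},\qquad\eta=\frac1{1000n}.$$

**THEOREM 5.1** *Consider the method (1.3), where $m\ge2$ and $A$ is SPD with exactly $n=2m$ distinct eigenvalues. Let $x_1$ be random, with any Lebesgue density. On an extension of the probability space there is a standard Brownian motion $B$ in $\mathbb R^{2m-1}$ such that, almost surely,*

$$\log\|g_k\|=-\gamma\int_0^k\|B_t\|\,dt+O(k^{3/2-\eta}).\tag{5.1}$$

*Moreover, almost surely, $\limsup_k\|g_{k+q}\|/\|g_k\|>0$ for every $q\ge1$.*

*Proof* For large $t$, put $u=\lceil16\log^2t\rceil$, $\Delta_t=\lceil t^{1-4\eta}\rceil$, and

$$I_t=[t^{1/2-\eta},t^{1/2+\eta}],\qquad I_t^*=[\tfrac12t^{1/2-\eta},2t^{1/2+\eta}].$$

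Before it visits $Z_u$, the backward chain changes its height by $O(u)$ per step. So (4.3) and the invariance of vol give

$$\int_{V(y)\le t^3}\mathbb P_y(Y_s\in Z_u\text{ for some }s\le t)\,dy\le t^Ce^{-u}.\tag{5.2}$$

We also use the standard bound $\mathbb P(\inf_{s\ge t}\|B_s\|\le r)\le C(r/\sqrt t)^{N-2}$. Applied on dyadic intervals, together with Gaussian tail bounds, it gives for fixed $\epsilon\in(0,1/2)$

$$\mathbb P\big(\sigma\|B_t\|\notin[2t^{1/2-\epsilon},\tfrac12t^{1/2+\epsilon}]\text{ for some }t\ge\tau\big)=O(\tau^{-\epsilon}).\tag{5.3}$$

The main task is to couple the initial state $z$ with $B$ so that

$$V(T^tz)=\sigma\|B_t\|+O(t^{1/2-\eta}).\tag{5.4}$$

We divide the proof into five parts.

(I) *Short orbit segments.* Fix an integer $\tau\ge0$, and write $z(t)=T^{t-\tau}z$. Apply Lemma 4.3 to the reversed orbit, using (4.2), (5.2) and the Borel–Cantelli lemma. For almost every $z$, and all large $t$ with $V(z(t))\in I_t^*$, we obtain

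$$\max_{s\le\Delta_t}|V(z(t-s))-V(z(t))|\le t^{1/2-\eta},\tag{5.5}$$

$$\Big|\frac1{\Delta_t}\sum_{s<\Delta_t}d(z(t-s))-\frac n{N^2}V(z(t))\Big|\le t^{1/2-\eta},\qquad\min_{s\le\Delta_t}d(z(t-s))\le d_0.\tag{5.6}$$

(II) *Evolution of a density that depends only on the height.* Let $t_0=\tau$ be large and $t_{j+1}=t_j+\Delta_{t_j}$. At time $t_j$, divide $(0,\infty)$ into *cells* of length $t_j^{1/2-7\eta}$. For a cell $Q$, let $f_Q$ be the uniform probability density on $\{V\in Q\}$.

Start a Brownian motion at time $t_j$ uniformly on $\{x:\sigma\|x\|\in Q\}$. Let $\pi_j(Q,Q')$ be the probability that $\sigma\|B_{t_{j+1}}\|$ lies in the cell $Q'$. Writing $t=t_j$ and $\Delta=\Delta_t$, we show that for $Q\subset I_t$,

$$\Big\|P^\Delta f_Q-\sum_{Q'}\pi_j(Q,Q')f_{Q'}\Big\|_{L^1}=O(t^{-5\eta}).\tag{5.7}$$

For large $v$, the volume of $\{V\le v\}$ is proportional to $\sum_i(v+h_i)^N$. We normalize vol so that $V$ has density $v^{N-1}(1+O(1/v))$. The $L^1$ norms of $\chi\circ V$ on $X$ and of $\chi$ with respect to $v^{N-1}dv$ then agree on $I_t^*$, up to a factor $1+O(t^{-1/4})$.

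Smooth the normalized indicator of $Q$ on the scale $\rho=t^{1/2-12\eta}$. This costs $O(t^{-5\eta})$ in $L^1$ and gives a function $\chi\ge0$ with $\|\chi\|_\infty\le Ct^{-N/2+(N+6)\eta}$. Let $\varphi_s=e^{s\mathcal L}\chi$ be the radial solution of the heat equation in $\mathbb R^N$. Its spatial derivatives of order $i\le4$ are $O(\|\chi\|_\infty\rho^{-i})$.

Start the $u$-chain at a state $y$ with $V(y)\in I_t^*$. By Lemma 4.3, its height stays comparable to $V(y)$ for $\Delta$ steps, except with probability $e^{-u}$. Sum the increments of $\varphi_{\Delta-s}(V_s)$, conditioning each on the time $s-J$ and using (4.18) with $M\le Ct^{39\eta}\|\chi\|_\infty$. The generator term cancels the time difference up to $O(K\rho^{-3}\|\chi\|_\infty)$ per step. The first $J$ steps contribute $O(K\rho^{-1}\|\chi\|_\infty)$. Hence

$$\mathbb E_y\chi(V_\Delta)=\varphi_\Delta(V(y))+O(t^{-1/8+42\eta}\|\chi\|_\infty).$$

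The integral of the error over $\{V\in I_t^*\}$ is $O(t^{-1/8+(2N+48)\eta})=O(t^{-5\eta})$. By (5.2), we may replace the $u$-chain by the backward chain.

The mass of $\varphi_\Delta$ outside $I_t^*$ is negligible. Since $P$ preserves positivity and mass, $P^\Delta(\chi\circ V)$ has mass $O(t^{-5\eta})$ there. Finally, the gradient of $\varphi_\Delta$ has $L^1$ norm $O(\Delta^{-1/2})$. Averaging $\varphi_\Delta$ over the cells therefore costs $O(t^{1/2-7\eta}\Delta^{-1/2})=O(t^{-5\eta})$. This proves (5.7). The last step also proves the analogue of (5.7) for Brownian motion itself.

(III) *Coupling for a widely spread initial law.* Let $z$ have the law $\nu_\tau$ with density $\sum_Q\mathbb P(\sigma\|B_\tau\|\in Q)f_Q$. Record the cells of $V(z(t_j))$, stopping at the first one not contained in $I_{t_j}$. (A value $V\le0$ also stops the record.)

Compare this record with the Markov chain having transitions $\pi_j$. For each history ending in $Q$, approximate the density of $z(t_j)$ on that history by its Markov probability times $f_Q$. Since $P$ is an $L^1$ contraction, (5.7) shows that the error, summed over all histories, grows by $O(t_j^{-5\eta})$ at step $j$. The two infinite records are therefore within total variation distance

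$$C\sum_jt_j^{-5\eta}=O(\tau^{-\eta}).$$

The same holds for the cells of $\sigma\|B_{t_j}\|$. By (5.3), we can thus couple $z$ and $B$ so that the records agree and never stop, except with probability $O(\tau^{-\eta})$. On this event, (5.5) and the Brownian modulus of continuity give (5.4). The fixed time shift $\tau$ is absorbed in the error.

(IV) *Sparse invariant sets are null.* Suppose that $T(E)\subset E$ up to a null set, and that

$${\rm vol}(E\cap\{V\le R\})=O(R^{N-2\eta}).\tag{5.8}$$

We show that ${\rm vol}(E)=0$. Fix $v_0$. Let $E_t$ consist of the points of $E\cap\{V\le v_0\}$ whose orbit stays in $\{V\le t^3\}\setminus Z_u$ up to time $t$. By (3.2) and (4.3), ${\rm vol}(E_t)\to{\rm vol}(E\cap\{V\le v_0\})$. By (4.2),

$$t\,{\rm vol}(E_t)\le\int_{E\cap\{V\le t^3\}}\Phi(y)\,dy,\tag{5.9}$$

where $\Phi(y)$ is the expected number of visits of the backward chain to $\{V\le v_0\}$ before time $t$ and before entering $Z_u$.

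Put $\epsilon=\eta/4$, $\alpha=N-2-\epsilon$ and $a=u^{100}$. Lemma 4.3 with $\Delta=t$ shows that the states with $V\ge t^{1/2+\epsilon}$ contribute $o(1)$ to (5.9).

For $\varphi(v)=v^{-\alpha}$, the right side of (4.18) is negative. So from a height $v\in[2a,t^3]$, the $u$-chain reaches $\{V\le a\}$ within $t$ steps with probability at most $C(a/v)^\alpha$. This is at most $1/2$ when $v\ge H=C'a$, for a suitable constant $C'$. By Lemma 4.4, each climb to height $H$ takes expected time at most $\exp(\log^{16}H)=t^{o(1)}$. The strong Markov property now gives

$$\Phi(y)\le t^{o(1)}\max\{1,V(y)\}^{-\alpha}.$$

By (5.8), the right side of (5.9) is at most $t^{(1/2+\epsilon)(2+\epsilon-2\eta)+o(1)}=o(t)$. Since $v_0$ is arbitrary, $E$ is null.

(V) *Arbitrary initial densities.* Call $W\subset X$ *admissible* if there is a finite measure on pairs $(z,B)$ satisfying (5.4) whose first marginal is equivalent to vol on $W$, and whose second marginal is absolutely continuous with respect to Wiener measure. Countable unions of admissible sets are admissible. So there is a maximal one, $W$, up to null sets.

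Replacing $z$ by a uniformly chosen preimage preserves (5.4) and shows that $T^{-1}W$ is admissible. Hence $E=X\setminus W$ satisfies $T(E)\subset E$ up to a null set. The successful part of the coupling in (III) gives $\nu_\tau(E)=O(\tau^{-\eta})$. The density of $\nu_\tau$ is at least $c\tau^{-N/2}$ on $\{\sqrt\tau\le V\le2\sqrt\tau\}$, so (5.8) holds. By (IV), $W=X$ up to a null set.

The state of $g_1$ has a density on $X$. By reweighting, we can couple it with a path that satisfies (5.4) and has a law absolutely continuous with respect to Wiener measure.

To restore Wiener measure exactly, we use Goldstein's theorem [6] (see [7] for related changes of measure). It states that two laws of sequences in a Polish space that agree on the tail $\sigma$-field can be coupled so that the sequences eventually coincide. Apply it to the increment paths over the intervals $[i,i+1]$. Under Wiener measure these are independent, so the tail is trivial and the two laws agree on it. We obtain a standard Brownian motion at bounded distance from our path. Thus (5.4) holds almost surely.

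By (5.4) and (5.3) with $\epsilon=\eta/2$, eventually $V(T^tz)\in I_t$. Summing (5.6) over consecutive segments and using (2.2), we find

$$\log\|g_{ms+1}\|=-\frac{n\sigma}{2N^2}\int_0^s\|B_t\|\,dt+O(s^{3/2-\eta}).$$

Replace $B_t$ by the Brownian motion $\sqrt m\,B_{t/m}$, and note that $n\sigma/(2N^2m^{3/2})=\gamma$. The inequality $\|g_{k+1}\|\le C\|g_k\|$ controls the iterations inside a cycle from both sides. This proves (5.1).

Finally, (5.6) gives $d(T^tz)\le d_0$ infinitely often. The last assertion follows as in Theorem 3.1(i). ∎

**COROLLARY 5.2** *Under the assumptions of Theorem 5.1, put $\mathcal A=\int_0^1\|B_t\|\,dt$, and let $k(\epsilon)$ be the first $k$ with $\|g_k\|\le\epsilon$. Then, in distribution, as $k\to\infty$ and $\epsilon\to0$,*

$$\frac{-\log\|g_k\|}{k^{3/2}}\to\gamma\mathcal A,\qquad\frac{k(\epsilon)}{(\log(1/\epsilon))^{2/3}}\to(\gamma\mathcal A)^{-2/3}.$$

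*For almost every starting point, the convergence is R-superlinear, and*

$$\limsup_{k\to\infty}\frac{-\log\|g_k\|}{k^{3/2}\sqrt{\log\log k}}=\gamma\sqrt{\frac23},\qquad\liminf_{k\to\infty}\frac{-\log\|g_k\|}{k^{3/2}}=0.\tag{5.10}$$

*Proof* The limits in distribution follow from Brownian scaling, since (5.1) also holds for $\min_{j\le k}\log\|g_j\|$. R-superlinear convergence follows from (5.1) and (5.3) with $\epsilon=\eta/2$.

By Strassen's theorem [14], the paths $B_{kt}/\sqrt{2k\log\log k}$, $0\le t\le1$, are almost surely relatively compact in the uniform norm. Their cluster set consists of the absolutely continuous $f$ with $f(0)=0$ and $\int_0^1\|f'\|^2\le1$. On this set,

$$\int_0^1\|f\|\le\int_0^1(1-t)\|f'(t)\|\,dt\le1/\sqrt3,$$

and equality is attained. This gives the first part of (5.10).

For $\delta>0$, the event that $k^{-3/2}\int_0^k\|B_t\|\,dt$ has lower limit at most $\delta$ is a tail event of the increments. Its probability is at least $\mathbb P(\mathcal A<\delta)>0$, and hence is one. ∎

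For the example $A={\rm diag}(20,10,2,1)$ of [3], we have $\Theta\approx28.23$ and $\gamma\approx0.209$. Thus for almost every starting point, the AS method eventually satisfies

$$\|g_k\|\ge\exp\big(-c_*k^{3/2}\sqrt{\log\log k}\big)$$

for every $c_*>\gamma\sqrt{2/3}\approx0.170$, and for no $c_*$ below this value.

## 6. CONCLUSIONS AND DISCUSSION

In this article, we have examined how far the two-dimensional theory of the AS method extends. Together with [8], our results show that the method has R-order greater than one almost everywhere in dimensions two and three, and R-order one almost everywhere in every higher dimension. From dimension four on, almost no orbit is Q-superlinear in any fixed number of steps. For the method (1.4) with $m\ge3$, the R-order $\sqrt[m]3$ found in [3] drops to one already in dimension three.

In the critical dimension, the leading term of $\log\|g_k\|$ remains random in the limit, although the iteration is deterministic. Its law does not depend on the initial density. The matrix enters only through the ratios of eigenvalue differences in $\Theta$. In particular, adding a positive multiple of the identity to $A$ changes the condition number but leaves the limit law unchanged.

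Above the critical dimension our bound is probably not sharp. The model of [4] suggests that $\|g_k\|\ge e^{-Ck}$ almost everywhere, and we have not proved this. By (3.1), it would suffice to show that $\sum_{r<s}\max\{1,\kappa_r\}=O(s)$ for almost every starting point.
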